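\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,braket}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\it Proof}\quad}{\hfill $\square$\par}
\def\i{{\rm i}}
\def\He{H_{\rm eff}}

\begin{document}

\title{Multi-Excitation Lifetimes of the Tavis-Cummings Model and Its Linear Transfer Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the linear system associated with the Tavis-Cummings model bounds the lifetimes of its multi-excitation states. We consider $N$ two-level atoms with distinct frequencies and nonzero couplings to a lossy cavity, with vacuum input and no other loss. Let $\tau$ be the peak group delay of the single-photon transfer function, and let $\rho$ be the ratio of the largest to the smallest coupling strength. Every state with $k$ excitations emits a photon within mean time $C\min(k,N,\rho)^2\tau$, where $C$ is an absolute constant, while some single-excitation state needs at least $\tau/4$. For comparable couplings, therefore, no state outlives the longest-lived single excitation by more than a constant factor. If the collective coupling is also at least the cavity decay rate, the spectral gap of the full master equation agrees up to a constant with the stability margin of the linear system. Finally, we construct models in which $k$ and $\rho$ both grow and the ratio of multi- to single-excitation lifetimes tends to infinity.
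\end{abstract}

\begin{IEEEkeywords}
Quantum control, Tavis-Cummings model, subradiance, spectral gap, dissipative systems.
\end{IEEEkeywords}

\section{Introduction}

Atoms that share a radiation mode can emit much faster or much more slowly than isolated atoms \cite{Dicke}. The Tavis-Cummings model \cite{TC} is the standard setting for both effects. Its weakly excited regime is described by coupled oscillators; see, e.g., \cite{KWM}. Dong, Zhang, Wu and Wu \cite{DZWW} treated this regime as a passive quantum linear system. They identified the dark states with its uncontrollable part and showed that it is controllable exactly when the atomic frequencies are distinct. For several excitations, they showed that a fully excited ensemble of identical atoms radiates completely, and they gave a recursion for the state in a space of dimension exponential in the number $N$ of atoms. They noted that the linear method is confined to one excitation, and left multi-excitation subradiance for future work.

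The basic question is how long a state with many excitations can withhold its next photon. Related questions have been studied for waveguide arrays by numerical and asymptotic methods. There, many subradiant decay rates are approximately sums of single-excitation rates \cite{Albrecht,PP}, but bound pairs can outlive every single excitation \cite{ZYM}. Rigorous general bounds are available for the \emph{fastest} many-body decay \cite{Mok}. Excitation sectors are compared in \cite{TG} for a network in which each qubit has its own lossy mode. A classical model for such comparisons is Aldous' conjecture, proved in \cite{CLR}: the interchange process has the same spectral gap as a single random walk. We know of no earlier comparison for the Tavis-Cummings model that is uniform in $N$.

In this paper we prove such a comparison and show where it stops. We assume that the linear system is controllable, that the input is the vacuum, and that the cavity is the only loss channel. Let $T_k$ be the largest mean waiting time for a photon among states with $k$ excitations. Let $\tau$ be the peak group delay of the linear system and $\rho$ the ratio of the extreme coupling strengths.

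In section \ref{sec:single} we relate $\tau$ to $T_1$ and to the separation of the atomic frequencies. In section \ref{sec:multi} we prove
\[
\tau/4\le T_1,\qquad T_k\le C\min(k,N,\rho)^2\,\tau .
\]
No weak-excitation, bad-cavity or integrability assumption is needed. We deduce bounds on the spectral gap of the master equation and on the photon content of all excited eigenstates of the closed model.

In section \ref{sec:counter} we show that $\min(k,N,\rho)^2$ cannot be replaced by a constant. For all large $K$ there is a model with $T_k\ge(\log K)^{1/12}T_1$ for some $k\le K$.

{\it Notation.} We take $\hbar=1$ and $\i=\sqrt{-1}$. A dagger denotes the adjoint. For atom $j$, $\sigma_j=\ket{g_j}\bra{e_j}$ and $P_j=\sigma_j^\dag\sigma_j$. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are absolute unless stated otherwise. For a set $S$, we write $S+j$ and $S-j$ for adding and removing an element.

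\section{Preliminaries}

\subsection{The model and its lifetimes}

Up to an additive constant, the Hamiltonian is
\begin{equation}\label{eq:H}
H=\omega_ra^\dag a+\sum_{j=1}^N\big[\omega_jP_j+\Gamma_j(a^\dag\sigma_j+\sigma_j^\dag a)\big],
\end{equation}
with real parameters. The cavity is coupled to a vacuum field through $\sqrt\kappa\,a$, where $\kappa>0$. We assume throughout that
\begin{equation}\label{eq:ass}
\omega_1<\dots<\omega_N,\qquad \Gamma_{\min}\triangleq\min_j|\Gamma_j|>0,
\end{equation}
and put $\rho=\max_j|\Gamma_j|/\Gamma_{\min}$. If two frequencies coincide or a coupling vanishes, some single excitation never decays.

Let $\mathcal H_k$ be the finite-dimensional space on which $a^\dag a+\sum_jP_j=k$. It is invariant under $\He=H-\frac{\i\kappa}2a^\dag a$. For a unit vector $\psi\in\mathcal H_k$, set $\psi(t)=e^{-\i\He t}\psi$. Then $\|\psi(t)\|^2$ is the probability that no photon has left by time $t$, and its derivative is $-\kappa\|a\psi(t)\|^2$. The largest mean waiting time is
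\[
T_k\triangleq\sup_{\psi\in\mathcal H_k,\ \|\psi\|=1}\int_0^\infty\|\psi(t)\|^2dt,\qquad k\ge1 .
\]

\subsection{The associated linear model}

Let $A$ be the matrix of $-\i\He$ on $\mathcal H_1$, with the cavity coordinate last, and let $B=[0,\dots,0,-\sqrt\kappa]^\top$. The linear system of \cite{DZWW} has transfer function $G[s]=1-B^\top(sI-A)^{-1}B$. Under \eqref{eq:ass} it is controllable \cite{DZWW}, so $A$ is Hurwitz \cite{GZ}. Define
\[
b_j(\omega)=\frac{\Gamma_j}{\omega-\omega_j},\qquad
F(\omega)=\omega-\omega_r-\sum_j\Gamma_jb_j(\omega),
\]
and let $F_l$ be $F$ with the term $j=l$ omitted. Then $F'=1+\sum_jb_j^2$ and $G[-\i\omega]=(F-\i\kappa/2)/(F+\i\kappa/2)$. The group delay and its peak are
\[
D(\omega)=\big|G'[-\i\omega]\big|=\frac{\kappa F'(\omega)}{F(\omega)^2+\kappa^2/4},\qquad
\tau\triangleq\sup_{\omega\in\mathbb R}D(\omega).
\]

The zeros of $F$ satisfy $\lambda_0<\omega_1<\lambda_1<\dots<\omega_N<\lambda_N$. They are the eigenvalues of $H$ on $\mathcal H_1$, with eigenvectors $[b_1(\lambda_m),\dots,b_N(\lambda_m),1]^\top$ of squared norm $F'(\lambda_m)$. Orthogonality gives
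\begin{equation}\label{eq:sum}
\sum_m\frac1{F'(\lambda_m)}=1,\qquad \sum_m\frac{b_j(\lambda_m)^2}{F'(\lambda_m)}=1 .
\end{equation}
The smallest photon weight of these eigenvectors is $w\triangleq\min_m1/F'(\lambda_m)$.

\section{The single-excitation case}\label{sec:single}

\subsection{The peak group delay}

Set $\beta=\sqrt{\kappa\tau}/2$, $d_j=|\Gamma_j|/\beta$ and $I_l=[\lambda_{l-1},\lambda_l]$.

\begin{lemma}\label{lem:lin}
(i) On $I_l$ we have $F_l'\le2/w$, $|F_l|\le|\Gamma_l|/\sqrt w$, and $b_j^2\le1/w$ for $j\ne l$. Outside $[\lambda_0,\lambda_N]$ we have $F'\le1/w$.

(ii) The peak delay satisfies
\begin{equation}\label{eq:tau}
\max\Big(\frac4{\kappa w},\frac\kappa{\Gamma_{\min}^2}\Big)\le\tau\le
\max\Big(\frac{16}{\kappa w},\frac{2\kappa}{\Gamma_{\min}^2}\Big).
\end{equation}
In particular, $1\le1/w\le\beta^2$, $\kappa/2\le\beta|\Gamma_j|$ and $1/d_j\le\tau/2$.

(iii) The intervals $(\omega_j-d_j,\omega_j+d_j)$ lie in $I_j$, so they are disjoint.

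(iv) $\tau\le4T_1$.
\end{lemma}

\begin{proof}
(i) On $I_l$, $|b_j|\le|b_j(\lambda_{l-1})|$ for $j<l$, and $|b_j|\le|b_j(\lambda_l)|$ for $j>l$. This gives the bounds on $b_j$ and $F_l'$. The exterior is treated in the same way. The function $F_l$ is increasing on $I_l$ and equals $\Gamma_lb_l$ at both endpoints, which bounds $|F_l|$.

(ii) The lower bound follows from $D(\lambda_m)=4F'(\lambda_m)/\kappa$ and $D(\omega_j)=\kappa/\Gamma_j^2$. On $I_l$ we have $b_l=(F_l-F)/\Gamma_l$. Hence (i) gives $F'\le4/w+2F^2/\Gamma_{\min}^2$ everywhere, and the upper bound follows.

(iii) This follows from $|b_j(\lambda_m)|\le\beta$.

(iv) The solution of $A^\dag Q_0+Q_0A=-I$ has norm $T_1$. Let $\mathcal R=(-\i\omega I-A)^{-1}$. If $x=\mathcal R\xi$, then $\|x\|^2=2\,{\rm Re}\,x^\dag Q_0\xi$, so $\|\mathcal R\|\le2T_1$. Since $A+A^\dag=-BB^\dag$, we have $\mathcal RBB^\dag\mathcal R^\dag=\mathcal R+\mathcal R^\dag$. Solving for $\mathcal RB$ directly gives $D(\omega)=\|\mathcal RB\|^2\le4T_1$.
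\end{proof}

\subsection{A sampling inequality}

The next lemma removes the dependence on $N$ from our estimates. Its proof squares a Cauchy matrix, as in the classical proof of Hilbert's inequality \cite{MV}.

\begin{lemma}\label{lem:samp}
For $y\in\mathbb C$ and $v\in\mathbb C^N$, let
\[
M_l(y,v)=\sup_{|\omega-\omega_l|\le d_l/2}\Big|y+\sum_{j\ne l}b_j(\omega)v_j\Big| .
\]
Then $\sum_lM_l(y,v)^2\le25\beta^2(|y|^2+\|v\|^2)$.
\end{lemma}

\begin{proof}
Put $b_{lj}=b_j(\omega_l)$ for $j\ne l$, $b_{ll}=0$, and $c_l=F_l(\omega_l)/\Gamma_l$. Thus $|c_l|\le\beta$. Let $\mathsf K$ be the matrix with rows $[1,b_{l1},\dots,b_{lN}]$. The diagonal entries of $\mathsf K\mathsf K^\top$ are $F_l'(\omega_l)\le2\beta^2$. For $l\ne j$, partial fractions give
\[
(\mathsf K\mathsf K^\top)_{lj}=b_{lj}^2+b_{jl}^2-c_jb_{lj}-c_lb_{jl}.
\]
Fix $j$. For $l\neq j$, the endpoint of $I_l$ facing $\omega_j$ is closer to $\omega_j$ than $\omega_l$ is, and these endpoints are distinct. By \eqref{eq:sum},
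\[
\sum_lb_{lj}^2\le\sum_mb_j(\lambda_m)^2\le\beta^2 .
\]
The symmetric matrix $(b_{lj}^2+b_{jl}^2)$ therefore has row sums, and hence norm, at most $3\beta^2$. It follows that $\|\mathsf K\|^2\le5\beta^2+2\beta\|\mathsf K\|$, so $\|\mathsf K\|\le4\beta$.

For $|\omega-\omega_l|\le d_l/2$ and $j\ne l$,
\[
|b_j(\omega)-b_{lj}|\le\beta\,\frac{d_ld_j}{(\omega_l-\omega_j)^2}.
\]
By convexity and Lemma \ref{lem:lin}(iii),
\[
\sum_{j\ne l}\frac{2d_j}{(\omega_l-\omega_j)^2}\le\int_{|x|\ge d_l}\frac{dx}{x^2}=\frac2{d_l}.
\]
So the symmetric matrix that bounds these differences has norm at most $\beta$. The triangle inequality completes the proof.
\end{proof}

\section{The multi-excitation case}\label{sec:multi}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every model satisfying \eqref{eq:ass} obeys, for all $k\ge1$,
\begin{equation}\label{eq:main}
T_k\le C\min(k,N,\rho)^2\,\tau\le4C\min(k,N,\rho)^2\,T_1 .
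\end{equation}
\end{theorem}

The second inequality is Lemma \ref{lem:lin}(iv). If $k>N$, then $a^\dag a\ge1$ on $\mathcal H_k$, so $T_k\le1/\kappa\le\tau/4$. It remains to prove $T_k\le Ck^2\tau$ and $T_k\le C\rho^2\tau$, which we do in the next two subsections.

\subsection{A bound for arbitrary couplings}\label{sub:k}

A strongly coupled excited atom can suppress the emission of a weakly coupled one. We therefore estimate each atomic configuration through its most strongly coupled atom.

Let $E\in\mathbb R$, $\phi\in\mathcal H_k$ and $\xi=(E-\He)\phi$. We claim that
\begin{equation}\label{eq:hautus}
\|\phi\|\le C\big(k\beta\|a\phi\|+\sqrt k\,\tau\|\xi\|\big).
\end{equation}
Write $\phi_n(S)$ for the amplitude with $n$ photons and with the set $S$ of atoms excited. Put $\delta_S=E-\sum_{j\in S}\omega_j$. The components with $n\ge1$ have total norm at most $\|a\phi\|$, so only $\phi_0$ needs an estimate. For $|S|=k$ and $|R|=k-1$,
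\begin{equation}\label{eq:0}
\delta_S\phi_0(S)=\sum_{i\in S}\Gamma_i\phi_1(S-i)+\xi_0(S),
\end{equation}
\begin{multline}\label{eq:1}
\big(\delta_R-\omega_r+\tfrac{\i\kappa}2\big)\phi_1(R)=\sum_{j\notin R}\Gamma_j\phi_0(R+j)\\
+\sqrt2\sum_{i\in R}\Gamma_i\phi_2(R-i)+\xi_1(R).
\end{multline}
For each $S$, fix $l=l(S)\in S$ maximizing $|\Gamma_l|$. Call $S$ \emph{resonant} if $|\delta_S|<d_l/2$.

\emph{Nonresonant sets.} Divide \eqref{eq:0} by $\delta_S$. The coefficient of $\phi_1(S-i)$ is $b_i(\delta_{S-i})$, and its modulus is at most $2\beta$. By Lemma \ref{lem:lin}(i), at any frequency the sum of those $b_i^2$ that do not exceed $4\beta^2$ is at most $6\beta^2$. Also $1/|\delta_S|\le\tau$. By the Cauchy-Schwarz inequality, the nonresonant part of $\phi_0$ has norm at most $\sqrt{6k}\,\beta\|\phi_1\|+\tau\|\xi\|$.

\emph{Resonant sets.} Put $R=S-l$ and $\omega=\delta_R$, so that $|\omega-\omega_l|<d_l/2$. By Lemma \ref{lem:lin}(iii), $R$ determines $l$, and the map $S\mapsto R$ is injective. For $|U|=k-2$, define $v^U_j=\phi_1(U+j)$ if $j\notin U$, and $v^U_j=0$ otherwise. In \eqref{eq:1}, eliminate $\phi_0(R+j)$ for $j\ne l$ by means of \eqref{eq:0}. With $F_l$ and $b_j$ evaluated at $\omega$, this gives
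\begin{align}
\phi_0(S)={}&\frac1{\Gamma_l}\Big(F_l+\frac{\i\kappa}2+2\sum_{i\in R}\Gamma_ib_i\Big)\phi_1(R)\nonumber\\
&-\sum_{i\in R}\frac{\Gamma_i}{\Gamma_l}\Big(\sqrt2\phi_2(R-i)+\sum_{j\ne l}b_jv_j^{R-i}\Big)\nonumber\\
&-\frac1{\Gamma_l}\Big(\xi_1(R)+\sum_{j\notin S}b_j\xi_0(R+j)\Big).\label{eq:three}
\end{align}
We bound the $\ell^2$ norm of each line over resonant $S$.

Since $|\Gamma_i|\le|\Gamma_l|$, Lemma \ref{lem:lin} bounds the first line by $C\sqrt k\,\beta\|\phi_1\|$. Each amplitude of $\xi_0$ occurs for at most $k$ sets $R$, and $\beta/|\Gamma_l|\le\tau/2$. So the third line is bounded by $\sqrt k\,\tau\|\xi\|$.

For the second line, apply Cauchy-Schwarz in $i$ and regroup the terms by $U=R-i$ and $l$. For fixed $U$ and $l$, the indices $i$ that occur satisfy $d_i\le d_l$ and $|\delta_U-\omega_l-\omega_i|<d_l/2$. Their intervals $(\omega_i-d_i,\omega_i+d_i)$ are disjoint and lie in an interval of length $3d_l$. Hence
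\[
\sum_i\Gamma_i^2/\Gamma_l^2\le\sum_id_i/d_l\le3/2 .
\]
By Lemma \ref{lem:samp}, the squared norm of the second line is at most
\begin{multline*}
\frac{3k}2\sum_U\sum_lM_l\big(\sqrt2\phi_2(U),v^U\big)^2\\
\le Ck\beta^2\big(2\|\phi_2\|^2+(k-1)\|\phi_1\|^2\big)\le Ck^2\beta^2\|a\phi\|^2 .
\end{multline*}
This proves \eqref{eq:hautus}.

Now $\frac\kappa2\|a\phi\|^2={\rm Im}\braket{\phi|\xi}$, so $\beta^2\|a\phi\|^2\le\frac\tau2\|\phi\|\|\xi\|$. Together with \eqref{eq:hautus}, this gives
\[
r_k\triangleq\sup_{E\in\mathbb R}\big\|(E-\He)^{-1}|_{\mathcal H_k}\big\|\le Ck^2\tau .
\]
We pass to the time domain by a standard windowing argument; compare \cite{Wei}. Let $z(s)=\sin(\pi s/t)\psi(s)$ on $[0,t]$, and $z=0$ elsewhere. On $[0,t]$ we have $\dot z+\i\He z=\frac\pi t\cos(\pi s/t)\psi(s)$. Plancherel's theorem and the monotonicity of $\|\psi(s)\|$ yield $\|\psi(t)\|\le\pi r_k/t$. Therefore
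\[
T_k\le\int_0^\infty\min(1,\pi r_k/t)^2dt=2\pi r_k\le Ck^2\tau .
\]

\subsection{A bound for arbitrarily many excitations}

Here we treat atomic saturation as a disturbance of the linear model. Consider
\begin{equation}\label{eq:dist}
\dot x=Ax+\mathsf Gu,\qquad y=x_{N+1},
\end{equation}
where $(\mathsf Gu)_j=-\i\Gamma_ju_j$ for $j\le N$ and $(\mathsf Gu)_{N+1}=0$. A response proportional to $e^{-\i\omega t}$, with $\omega\in I_l$, satisfies
\begin{align*}
x_j&=b_j(y+u_j)\qquad(j\ne l,\ j\le N),\\
\Gamma_lx_l&=\big(F_l+\tfrac{\i\kappa}2\big)y-\sum_{j\ne l}\Gamma_jb_ju_j .
\end{align*}
Lemma \ref{lem:lin} gives $\|x\|\le2\beta|y|+\sqrt3\beta\rho\|u\|$, and so
\begin{equation}\label{eq:freq}
\|x\|^2\le7\beta^2\big(|y|^2+\rho^2\|u\|^2\big).
\end{equation}
Outside $[\lambda_0,\lambda_N]$, the same bound follows by using $x_j=b_j(y+u_j)$ for every atom.

We next construct a storage function in the manner of Willems \cite{Willems}. For an initial state $x_0$ and $u\in L^2(0,\infty)$, let
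\[
\mathcal J(x_0,u)=\int_0^\infty\Big[\|x\|^2-28\beta^2\big(|y|^2+\rho^2\|u\|^2\big)\Big]dt .
\]
Split $x$ into its free and forced responses. The forced response obeys the time integral of \eqref{eq:freq}, by Plancherel's theorem. The free response has $\int\|x\|^2\le T_1\|x_0\|^2$ and $\kappa\int|y|^2=\|x_0\|^2$. Using $\|f+g\|^2\le2\|f\|^2+2\|g\|^2$ twice, we obtain
\begin{align*}
\mathcal J(x_0,u)&\le(2T_1+7\tau)\|x_0\|^2-14\beta^2\rho^2\|u\|_{L^2}^2,\\
\mathcal J(x_0,0)&\ge-7\tau\|x_0\|^2 .
\end{align*}
Thus $\mathcal J$ is a bounded quadratic form that is uniformly concave in $u$. Its maximizer is linear in $x_0$, and its maximum is a Hermitian form $x_0^\dag Qx_0$ with $\|Q\|\le2T_1+7\tau$. Apply any constant input for a short time and the optimal input afterwards. Letting that time tend to zero gives, for all $x$ and $u$,
\begin{equation}\label{eq:diss}
2\,{\rm Re}\,x^\dag Q(Ax+\mathsf Gu)\le-\|x\|^2+7\kappa\tau\big(|y|^2+\rho^2\|u\|^2\big).
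\end{equation}
By summing over an orthonormal basis, \eqref{eq:diss} extends to $x$ and $u$ with entries in a Hilbert space.

For a unit vector $\psi\in\mathcal H_k$, take the $\mathcal H_{k-1}$-valued entries
\[
x_j=\sigma_j\psi(t),\quad y=a\psi(t),\quad u_j=-2P_ja\psi(t).
\]
Then $\|x\|^2=k\|\psi(t)\|^2$ and $\|u\|^2\le4(k-1)\|y\|^2$. Since $[\sigma_j,\sigma_j^\dag]=1-2P_j$,
\[
\dot x_j=(Ax+\mathsf Gu)_j-\i\He x_j,\qquad 1\le j\le N+1 .
\]
Let $V=\sum_{i,j}Q_{ij}\braket{x_i|x_j}$, so that $|V|\le k\|Q\|$. The terms $-\i\He x_j$ contribute $-\kappa\sum_{i,j}Q_{ij}\braket{ax_i|ax_j}$ to $\dot V$. This is at most $\kappa(k-1)\|Q\|\|y\|^2$. Hence
\[
\dot V\le-k\|\psi(t)\|^2+k\big(28\rho^2\tau+\|Q\|\big)\kappa\|y\|^2 .
\]
Integrate, use $\kappa\int\|y\|^2dt\le1$, and divide by $k$. The result is
\[
T_k\le3\|Q\|+28\rho^2\tau\le6T_1+49\rho^2\tau .
\]
Subsection \ref{sub:k} gives $T_1\le C\tau$. This completes the proof of Theorem \ref{thm:main}.\hfill$\square$

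\subsection{Physical consequences}

Each detected photon lowers the excitation number by one. By Theorem \ref{thm:main}, every state in $\mathcal H_k$ therefore emits all $k$ photons, in mean time at most $Ck\min(k,N,\rho)^2\tau$.

Let $\alpha_k$ be the least value of $-{\rm Im}\,z$ over the eigenvalues $z$ of $\He$ on $\mathcal H_k$. Thus $\alpha_1$ is the stability margin of $A$. The generator of the master equation is block triangular in the excitation numbers, with diagonal blocks $Y\mapsto-\i(\He Y-Y\He^\dag)$; see, e.g., \cite{Buca}. Its spectral gap over all excitation numbers is consequently $\alpha_*=\inf_{k\ge1}\alpha_k$.

\begin{corollary}\label{cor:gap}
Under \eqref{eq:ass},
\[
\frac{c\,\alpha_1}{\min(N,\rho)^2\big(1+\kappa^2/(N\Gamma_{\min}^2)\big)}\le\alpha_*\le\alpha_1 .
\]
In particular, $c\rho^{-2}\alpha_1\le\alpha_*\le\alpha_1$ whenever $\kappa\le\sqrt N\,\Gamma_{\min}$.
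\end{corollary}

\begin{proof}
Testing $T_k$ on an eigenvector gives $\alpha_k\ge1/(2T_k)$. So it suffices to show that
\begin{equation}\label{eq:at}
\alpha_1\tau\le C\big(1+\kappa^2/(N\Gamma_{\min}^2)\big).
\end{equation}
Suppose first that $10\kappa\sqrt w\le\Gamma_{\min}$. Choose a zero $\lambda$ of $F$ with $F'(\lambda)=1/w$. On the disc $|z-\lambda|\le\kappa w$ we have $|z-\lambda|\le|\lambda-\omega_j|/10$ for all $j$, and hence $|F'(z)-1/w|\le1/(4w)$. Compare $F+\i\kappa/2$ with $(z-\lambda)/w+\i\kappa/2$. By Rouch\'e's theorem it has a zero in the disc, and this zero is an eigenvalue of $\He$ on $\mathcal H_1$. Thus $\alpha_1\le\kappa w$, while \eqref{eq:tau} gives $\tau\le16/(\kappa w)$.

In the other case, \eqref{eq:tau} gives $\tau\le1600\kappa/\Gamma_{\min}^2$, and the trace of $A$ gives $\alpha_1\le\kappa/(2N+2)$.
\end{proof}

\begin{remark}
Take $\omega_j=j/N$ and $\Gamma_j=\kappa=1$, $\omega_r=0$. At a zero $\lambda=O(\sqrt N)$ of $F$ with nearest atom $l$, we have $|b_l|=|F_l|=O(N\log N)$ and $F_l'=O(N^2)$. Also $|F_1(\omega_1)|\ge cN\log N$. By Lemma \ref{lem:lin}, $\tau$ has order $(N\log N)^2$. Theorem \ref{thm:main} and \eqref{eq:at} then show that the many-body gap has exact order $(N\log N)^{-2}$.
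\end{remark}

\begin{remark}
The exact identity $\alpha_*=\alpha_1$ fails even for equal couplings. Take $N=2$, $\omega_r=0$, $\omega_2=-\omega_1=1/\sqrt3$, $\Gamma_j^2=4/3$ and $\kappa=6$. Then $\det(sI-A)=(s+1)^3$. The zeros of
\[
s+3+\frac8{3s}+\frac1{3(s+3)}+\frac{16}{3(s+6)}
\]
are eigenvalues of $-\i\He$ on $\mathcal H_2$. This function equals $17/30$ at $s=-1$ and tends to $-\infty$ as $s\uparrow0$. So $\alpha_2<\alpha_1=1$.
\end{remark}

The theorem also constrains the closed model.

\begin{corollary}
Under \eqref{eq:ass}, every normalized eigenvector $\psi\in\mathcal H_k$ of $H$, $k\ge1$, satisfies
\[
\braket{\psi|a^\dag a|\psi}\ge c\,w/\min(k,N,\rho)^2 .
\]
\end{corollary}

\begin{proof}
Choose $\kappa$ so small that \eqref{eq:tau} gives $\tau\le16/(\kappa w)$. Let $H\psi=E\psi$ and $z=\psi(t)-e^{-\i Et}\psi$. Then
\[
\tfrac d{dt}\|z\|^2\le-\kappa\|az\|^2+\kappa\|az\|\|a\psi\|\le\tfrac\kappa4\|a\psi\|^2 .
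\]
So $\|\psi(t)\|\ge1/2$ as long as $\kappa t\|a\psi\|^2\le1$. Hence $4\kappa T_k\|a\psi\|^2\ge1$, and Theorem \ref{thm:main} applies.
\end{proof}

\section{States that outlive the linear model}\label{sec:counter}

\begin{theorem}\label{thm:counter}
For every sufficiently large $K$, there are a model satisfying \eqref{eq:ass} and an integer $1\le k\le K$ such that
\[
T_k\ge(\log K)^{1/12}\,T_1 .
\]
\end{theorem}

By Theorem \ref{thm:main}, $k$, $N$ and $\rho$ must all diverge in these models. The construction combines an atomic frequency comb \cite{AFC}, photon blockade \cite{Birnbaum} and adiabatic passage into a dark state \cite{BTS}. Many weakly coupled atoms drive the cavity with a periodic echo. Two strongly coupled atoms reduce the cavity to a three-level ladder. The steep front of each echo moves the ladder into a state with almost no photon content, and the back of the echo returns it to the vacuum.

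\subsection{A three-level ladder}

Let $\ket0$ denote the vacuum of a cavity with two atoms.

\begin{lemma}\label{lem:cluster}
There is a constant $C_0$ such that, for all small $\epsilon>0$, some two-atom Hamiltonian $H_c$ of the form \eqref{eq:H}, with distinct frequencies and nonzero couplings, has the following properties.

(i) Its kernels in $\mathcal H_1$ and $\mathcal H_2$ are spanned by unit vectors $p$ and $q$, and its kernel in $\mathcal H_3$ is trivial.

(ii) The numbers $u=\braket{0|a|p}$ and $v=\braket{p|a|q}$ satisfy $u\ge1/\sqrt2$ and $\epsilon^{C_0}\le v\le\|aq\|\le\epsilon$.

(iii) $\braket{q|P_2|q}>2\braket{p|P_2|p}$, for a suitable labeling of the atoms.
\end{lemma}

\begin{proof}
Fix $0<\epsilon<1/2$ and start from
\[
\omega_1=1,\ \ \Gamma_1=\epsilon,\ \ \omega_r=\epsilon^2,\ \ \omega_2=-1-\epsilon^2,\ \ \Gamma_2=\eta .
\]
At $\eta=0$, the cavity and the first atom have the $j$-excitation blocks
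\[
h_j=\begin{bmatrix}j\epsilon^2&\sqrt j\,\epsilon\\ \sqrt j\,\epsilon&1+(j-1)\epsilon^2\end{bmatrix}.
\]
The eigenvalues of $h_1$ are $0$ and $1+\epsilon^2$. The determinants of $h_2$, $h_3$ and $h_2+\omega_2I$ are $2\epsilon^4$, $6\epsilon^4$ and $-2\epsilon^2$. So (i) holds at $\eta=0$.

The two simple zero eigenvalues continue to analytic functions of the parameters that are even in $\eta$. Their Jacobian in $(\omega_r,\omega_2)$ is triangular, with diagonal entries $1/(1+\epsilon^2)$ and $1$. For small $\eta$, adjusting $\omega_r$ and $\omega_2$ by $O(\eta^2)$ therefore preserves (i). Here the constants depend on $\epsilon$. Substitution shows that, up to $O(\eta^2)$,
\begin{align*}
\sqrt{1+\epsilon^2}\,p&=\ket{gg1}-\epsilon\ket{eg0}+\tfrac\eta{1+\epsilon^2}\ket{ge0},\\
\sqrt{1+\epsilon^2}\,q&=\ket{ee0}+\epsilon\ket{ge1}-\tfrac\eta{\sqrt2\epsilon}\ket{gg2}.
\end{align*}
Thus $v=-\eta/[\epsilon(1+\epsilon^2)^2]+O(\eta^2)$. A small negative $\eta$ gives all the assertions, with $v>0$ in place of $v\ge\epsilon^{C_0}$.

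These conditions are semialgebraic in $\epsilon$, the parameters, $p$ and $q$. By the Tarski-Seidenberg theorem, the supremum of the attainable $v$ is a positive semialgebraic function of $\epsilon$. Such a function is bounded below by a power of $\epsilon$ near zero \cite[Ch.~2]{BCR}.
\end{proof}

Let $n$ be large and apply the lemma with $\epsilon=n^{-2}$. On ${\rm span}\{0,p,q\}$, the operator $a$ compresses to $uJ$, where
\[
J=\ket0\bra p+\gamma\ket p\bra q,\qquad n^{-2C_0}\le\gamma=v/u\le2n^{-2}.
\]

\subsection{A band-limited pulse}

For a function $f$ and a real number $\Delta$, set
\[
H_f(t)=\Delta\ket q\bra q+f(t)J^\dag+\overline{f(t)}J .
\]
The \emph{defect} of a piecewise $C^1$ curve $\chi$ is $\int\|\i\dot\chi-H_f\chi\|dt$ plus the sum of the norms of its jumps.

\begin{lemma}\label{lem:pulse}
For large $n$ there exist $\Delta$, $f$ and $\chi$ with the following properties.

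(i) $f(t)=\int\hat f(\nu)e^{-\i\nu t}d\nu$ decays at least as $|t|^{-3}$. The function $\hat f$ is continuous and supported in $[-1,1]$, with $\|\hat f\|_2\ge10$ and $\|\hat f\|_\infty\le\exp(Cn^{5/4})$.

(ii) $\|\chi\|\le2$. The curve equals $\ket0$ near $-\infty$ and a fixed phase times $\ket0$ near $+\infty$.

(iii) The defect and $\int(|\chi_p|+n^{-2}|\chi_q|)dt$ are both $O(n^{-1/9})$.
\end{lemma}

\begin{proof}
Let $m=\lceil n^{1/4}\rceil$. We use the transform of the Kaiser window \cite{KS},
\[
W(t)=\frac{\sinh\sqrt{n^2-t^2}}{\sqrt{n^2-t^2}}=\sum_{j\ge0}\frac{(n^2-t^2)^j}{(2j+1)!},
\]
and define
\[
f=nW^{2m}-\i c_0tW^4,\qquad c_0\int_0^\infty\frac{\sin^4x}{x^3}dx=\frac\pi4 .
\]
By the Paley-Wiener theorem, $f$ has spectrum in $[-2m,2m]$. We rescale time at the end. On $[-n,0]$, $W$ is increasing and satisfies
\begin{equation}\label{eq:W}
W\ge1+(n^2-t^2)/6\ge1+n(t+n)/6 .
\end{equation}

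\emph{Step 1: $t\le-n$.} Here $W=\sin x/x$ with $x=\sqrt{t^2-n^2}$, and $t\,dt=x\,dx$. Hence $\int_{-\infty}^{-n}nW^{2m}dt=O(1/m)$. The angle $\vartheta(t)=\int_{-\infty}^t{\rm Im}f$ reaches $\pi/4$ at $-n$, and it is $O(n^{-1/2})$ at $t_0=-n-n^{-1/2}$. Set $\chi=\ket0$ before $t_0$, and $\chi=(\cos\vartheta,\sin\vartheta,0)$ on $[t_0,-n]$. The defect is $O(n^{-1/2}+1/m+\gamma)$.

\emph{Step 2: $-n\le t\le t_1$, where $W(t_1)^{2m}=\sqrt m$.} Keep $\chi=(1,1,0)/\sqrt2$. By \eqref{eq:W}, the interval has length $O(\log m/(mn))$, and $|f|=O(n\sqrt m)$ on it. The defect is $O(m^{-1/2}\log m)$.

\emph{Step 3: $t_1\le t\le0$.} The phase $\varphi=\arg f$ satisfies $\tan\varphi=c_0|t|W^{4-2m}/n$. It decreases from $O(m^{-1/2})$ to $0$. Also, by \eqref{eq:W},
\[
\int_{t_1}^0\big(|f|-nW^{2m}\big)dt\le\frac{c_0^2}2\int_{-n}^0|t|W^{8-2m}dt=O(1/m).
\]
Write $\chi={\rm diag}(1,e^{\i\varphi},e^{2\i\varphi})\tilde\chi$. At a cost $O(m^{-1/2})$ in defect, we may construct $\tilde\chi$ for the Hamiltonian $\Delta\,h(r(t))$, where
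\[
h(r)=\ket q\bra q+r(J+J^\dag),\qquad r=nW^{2m}/\Delta .
\]

For $r>0$, the middle eigenvalue $\mu$ of $h$ lies in $(0,1)$. The top eigenvalue exceeds $1$ and the bottom one is at most $-r$. The unit eigenvector $\mathbf e(r)$ for $\mu$ is proportional to
\[
\big(1,\sqrt{1-\theta},-\theta/\gamma\big),\qquad
\theta=\frac{\gamma^2\mu}{1-\mu}=1-\frac{\mu^2}{r^2}.
\]
Since $\mu'=\mathbf e^\top(J+J^\dag)\mathbf e>0$, the number $\theta$ increases with $r$. There are three ranges.
\begin{itemize}
\item For $r\le1/2$ we have $\theta\le\gamma^2$. This arc of $\mathbf e$ starts at $(1,1,0)/\sqrt2$ and has length $O(\gamma)$.
\item For $r\ge n$ we have $1-\theta\le n^{-2}$. This arc has length $O(n^{-2})$, and $|\mathbf e_p|\le\gamma$ on it.
\item For $1/2\le r\le n$, the bound $\theta<1$ shows that $\mu$ is at distance at least $\gamma^2/2$ from the other eigenvalues. So $\mathbf g=(h-\mu)^{-1}\mathbf e'$, taken in $\mathbf e^\perp$, and $\mathbf g'$ are bounded by a fixed power of $n$.
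\end{itemize}
In the first two ranges take $\tilde\chi=e^{-\i\Delta\int_{t_1}^t\mu}\mathbf e$. Its defect is the arc length. In the third range add the usual adiabatic correction, replacing $\mathbf e$ by $\mathbf e+\i\dot r\mathbf g/\Delta$. The residual then has norm $\|\frac d{dt}(\dot r\mathbf g)\|/\Delta$. The series for $W$ shows that $|\dot r|/r$ and $|\ddot r|/r$ are bounded by a fixed power of $n$, independently of $\Delta$. Choose $\Delta=n^{C_1}$ with $C_1$ a large constant. Then $r(t_1)<1/2$, and the correction, its two jumps and its integrated residual are $O(1/n)$.

By \eqref{eq:W}, $r$ reaches $n$ when $t+n=O(\log n/(mn))$. Hence $\int_{-\infty}^0|\chi_p|dt=O(n^{-1/2}+n\gamma)=O(n^{-1/2})$.

\emph{Step 4: reflection and rescaling.} The vector $\chi(0)$ is real up to a phase, and $f(-t)=\overline{f(t)}$. Extend $\chi$ continuously to $t>0$ as a constant phase times $\overline{\chi(-t)}$. This doubles the defect, which is now $O(n^{-1/8}\log n)$.

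Finally, replace $f(t)$, $\Delta$ and $\chi(t)$ by $f(t/2m)/2m$, $\Delta/2m$ and $\chi(t/2m)$. The spectrum now lies in $[-1,1]$, the defect is unchanged, and the integral in (iii) is $O(mn^{-1/2})$. The bounds on $\hat f$ follow from $\|f\|_1\le e^{Cmn}$ and $\sqrt2\|\hat f\|_2\ge|f(0)|$.
\end{proof}

\subsection{The comb and the proof of Theorem \ref{thm:counter}}

Let $\varrho(\nu)=\min(1,2-|\nu|)$ on $[-2,2]$, and $\varrho=0$ elsewhere. Take $d>0$ small, with $3/(2d)$ an integer. Define $\nu_j\in[-2,2]$ by
\[
\int_0^{\nu_j}\varrho=jd,\qquad |jd|\le3/2 .
\]
These frequencies are at least $d$ apart, and those in $[-1,1]$ are exactly the multiples of $d$. Attach an atom with lowering operator $\varsigma_j$, frequency $\nu_j$ and coupling $\sqrt d$ for each $j$. Set $\kappa=1$ and
\[
H=\Lambda H_c+V+\sum_j\big[\nu_j\varsigma_j^\dag\varsigma_j+\sqrt d\,(a^\dag\varsigma_j+\varsigma_j^\dag a)\big].
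\]
Here $V$ is the real combination of $P_2$ and $a^\dag a+P_1+P_2$ with $\braket{p|V|p}=0$ and $\braket{q|V|q}=\Delta$. It exists by Lemma \ref{lem:cluster}(iii). We fix $n$, then take $d$ small, and then take $\Lambda$ large. After relabeling, $H$ is a model \eqref{eq:H} satisfying \eqref{eq:ass}.

\emph{The single-excitation lifetime.} Write $F=F_c-\sum_jd/(\omega-\nu_j)$, where $F_c$ belongs to $\Lambda H_c+V$. The function $1/F_c$ is the cavity entry of the single-excitation resolvent of that Hamiltonian. As $\Lambda\to\infty$, one eigenvalue tends to $0$ with photon weight $u^2$, and the other two diverge. So $F_c\to\omega/u^2$ uniformly on $[-3,3]$. All three weights have positive limits. By \eqref{eq:tau}, the peak delay of this two-atom model is at most some $\tau_c$ that depends only on $n$.

Let $F(\lambda)=0$. Then $|F_c(\lambda)|\le7$. For $|\lambda|\le3$ this follows from the limit above, and for $|\lambda|>3$ the comb sum has modulus at most $3+d$. Hence $F_c'(\lambda)\le50\tau_c\le1/d$.

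Let $\nu_l$ be a comb frequency nearest to $\lambda$. Monotone comparison on each side of $\lambda$ gives
\[
\sum_{j\ne l}\frac d{\lambda-\nu_j}=\int_{|\nu-\lambda|>d}\frac{\varrho(\nu)\,d\nu}{\lambda-\nu}+O(1)=O(1),
\]
because $\varrho$ is Lipschitz with compact support. Thus $d/|\lambda-\nu_l|\le C$. The spacing of the other frequencies then gives $F'(\lambda)\le C/d$. Since $\Gamma_{\min}^2=d$, \eqref{eq:tau} and Theorem \ref{thm:main} yield
\begin{equation}\label{eq:T1}
T_1\le C/d .
\end{equation}

\emph{Reduction to the ladder.} Start from $\ket0\otimes\Omega$, where
\[
\Omega=\bigotimes_j\frac{\ket g+z_j\ket e}{\sqrt{1+|z_j|^2}},\qquad z_j=\frac{\sqrt d}u\hat f(\nu_j).
\]
The evolution stays in a finite-dimensional space that does not depend on $\Lambda$. Write $\He=\Lambda H_c+Y$, and let $\Pi$ project onto $\ker H_c$. On bounded time intervals the state converges, as $\Lambda\to\infty$, to the solution $\Psi$ generated by $\Pi Y\Pi$. Indeed, $\Psi-\Lambda^{-1}H_c^{-1}(1-\Pi)Y\Psi$ solves the full contractive equation up to a residual of order $1/\Lambda$.

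By Lemma \ref{lem:cluster}(i), $\Psi$ remains in ${\rm span}\{0,p,q\}$ tensored with the comb. In the rotating frame of the comb, its generator is
\[
\Delta\ket q\bra q+J^\dag L(t)+JL(t)^\dag-\tfrac\i2\mathsf N,
\]
where
\[
L(t)=u\sqrt d\sum_je^{-\i\nu_jt}\varsigma_j,\qquad \mathsf N={\rm diag}(0,u^2,\|aq\|^2).
\]
Note that $\mathsf N\ge u^2J^\dag J$.

\emph{Survival over many periods.} Put $t_{\rm p}=2\pi/d$. By Poisson summation,
\[
f_{\rm p}(t)\triangleq\sum_{l\in\mathbb Z}f(t+lt_{\rm p})=u\sqrt d\sum_jz_je^{-\i\nu_jt}.
\]
For $\tilde L=L-f_{\rm p}$ we have
\[
\tilde L\Omega=-u\sqrt d\sum_je^{-\i\nu_jt}z_j\varsigma_j^\dag\varsigma_j\Omega .
\]
The excitation number in $\Omega$ is a sum of independent Bernoulli variables with total mean at most $\sum_j|z_j|^2\le6\|\hat f\|_\infty^2$. It follows that $\|\tilde L\Omega\|\le C_nd$, with $C_n$ depending only on $n$. Since $\|[L,L^\dag]\|\le3+d$, we also have $\|\tilde L^\dag\Omega\|\le2$ for small $d$.

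Take $d$ so small that $\chi$ is constant on each side of $[-t_{\rm p}/2,t_{\rm p}/2]$ and that $\int_{|t|>t_{\rm p}/2}|f|\le1/n$. Start at time $-t_{\rm p}/2$, with the state $\ket0\otimes\Omega$ in the rotating frame. Concatenate $M$ translates of $\chi$, with matching phases, and use $\chi\otimes\Omega$ as an approximate solution. Its residual is
\begin{multline*}
(\i\dot\chi-H_{f_{\rm p}}\chi)\otimes\Omega+\tfrac\i2\mathsf N\chi\otimes\Omega\\
-J\chi\otimes\tilde L^\dag\Omega-J^\dag\chi\otimes\tilde L\Omega .
\end{multline*}
By Lemma \ref{lem:pulse}, the jumps and the integrals of the first three terms add up to $O(n^{-1/9})$ per period. The evolution is contractive, so they cause an error $O(Mn^{-1/9})$. The error $\zeta$ caused by the last term is absorbed by the damping:
\[
\tfrac d{dt}\|\zeta\|^2\le-u^2\|J\zeta\|^2+4C_nd\,\|J\zeta\|\le8C_n^2d^2 .
\]
Thus $\|\zeta\|^2\le16\pi C_n^2Md$, which tends to zero with $d$. With $M=\lfloor cn^{1/9}\rfloor$, $d$ small and $\Lambda$ large, the true state has norm at least $0.9$ after time $Mt_{\rm p}$.

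\emph{Choice of the sector.} The vacuum has weight at most $(1+\sum_j|z_j|^2)^{-1}\le0.02$ in $\Omega$, for small $d$. By Markov's inequality, the sectors above $K=\exp(C_2n^{5/4})$ have total weight at most $0.02$, for a suitable constant $C_2$. The evolution preserves the sectors. So for some $1\le k\le K$, a unit vector in $\mathcal H_k$ survives for time $Mt_{\rm p}$ with probability at least $1/2$. By \eqref{eq:T1},
\[
T_k\ge Mt_{\rm p}/2\ge cn^{1/9}T_1\ge c(\log K)^{4/45}T_1 .
\]
The parameter $n$ need not be an integer, so every large $K$ occurs. Since $4/45>1/12$, the theorem follows.\hfill$\square$

\section{Conclusion}

For a Tavis-Cummings model with a controllable linear part, vacuum input and cavity loss only, the peak delay of a single photon bounds the lifetime of every state. The constant is independent of the number of atoms whenever the number of excitations or the spread of the couplings is bounded. When both are unrestricted, no such constant exists. We have not determined the optimal growth for arbitrary couplings: with at most $K$ excitations, the worst lifetime ratio lies between $(\log K)^{1/12}$ and $CK^2$ for large $K$. The lower bound concerns mean waiting times, and it does not decide whether the factor $\min(N,\rho)^2$ in Corollary \ref{cor:gap} can be removed.

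\end{document}
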